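\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{}
\newenvironment{assump}[1]{\renewcommand\theassumption{#1}\assumption}{\endassumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ML}{\mathrm{ML}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf A bound on gamma governs the worst-case cost of high-dimensional backward stochastic differential equations with additive noise and smooth drivers}
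\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We relate the cost of solving a $d$-dimensional Markovian backward stochastic differential equation (BSDE) to the Hessian, or gamma, of its solution. We assume additive and possibly degenerate noise, a Hamiltonian whose suitably scaled first derivatives are $\Lambda$-Lipschitz, and a classical solution with bounded gradient whose Hessian has a known bound $K\ge1$ in operator norm. No convexity is required and the horizon $T$ is arbitrary. The Lipschitz constant of the driver in $z$ may be of order $\sqrt d$, a regime in which the usual estimates are exponential in $d$. We use the differentiated BSDE to steer the forward simulation and solve the resulting coupled system by a recursive multilevel method. It computes the solution and its gradient at a point, to accuracy $\varepsilon$ relative to their natural scales, with $e^{c_\delta m}(K/\varepsilon)^{2+\delta}$ evaluations of the data and their first derivatives. Here $m=\lceil\Lambda KT\rceil$ and $c_\delta$ depends only on $\delta\in(0,1]$. For nondegenerate noise the Hessian is obtained at cost $e^{cm}$ times a polynomial. We also prove two lower bounds for the quadratic driver at a fixed small relative accuracy. Every randomized algorithm needs a number of evaluations that is exponential in $\min(m,d)$. Already for $m=1$, exponentially many in $d$ are needed by every algorithm that evaluates the terminal function at points chosen independently of it. This includes deep learning and differential deep learning schemes with a fixed forward process. For smooth, weakly interacting particle systems we derive the Hessian bound from the data.

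\medskip
\noindent{\bf Keywords}\quad {\sl backward stochastic differential equations, curse of dimensionality, gamma, differential learning, multilevel Monte Carlo, lower bounds}

\section{Introduction}
\label{sec1}
We study the cost of solving the decoupled forward-backward stochastic differential equation with additive noise
\begin{equation}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t a(s,X_s)\,ds+\int_0^t b(s)\,dW_s,\\
Y_t&=g(X_T)+\int_t^T f(s,X_s,Y_s,Z_s)\,ds-\int_t^T Z_s\cdot dW_s,
\end{aligned}\right.
\qquad t\in[0,T].
\label{bsde}
\end{equation}
Here $W$ is a Brownian motion in $\R^d$, $f$ is the driver and $g$ is the terminal function. We call \eqref{bsde} a BSDE. Its solution has the form $Y_t=u(t,X_t)$, where $u$ solves a semilinear partial differential equation (PDE). In finance, $u$, $\nabla u$ and $\nabla^2u$ are the price, the delta and the gamma, and they determine the triple $(Y,Z,\Gamma)$.

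A problem often has a large dimension because it consists of $d$ assets, agents or particles, each of which contributes an amount of order one. Then $Y$ is of order $d$, while $|Z|$ and the Lipschitz constant $L$ of $f$ in $z$ are of order $\sqrt d$. We call this the \emph{extensive regime}. Even the Black--Scholes driver for $d$ independent assets with a common nonzero market price of risk has $L^2$ proportional to $d$. The standard stability estimates for BSDEs contain a factor $e^{cL^2T}$, so in this regime they are exponential in the dimension.

Two families of methods dominate the high-dimensional literature. Deep learning schemes \cite{EHJ,HPW} perform well in experiments, but their error bounds contain this factor and do not bound the total cost. Multilevel Picard methods \cite{EHJK} come with complete cost bounds. For gradient-dependent drivers, polynomial cost is proved in \cite{HJK,NNW} when the sum of the $d$ coordinatewise Lipschitz constants stays bounded. In the extensive regime this sum is of order $d$. The recent preprint \cite{PT} obtains polynomial tractability for gradient-dependent semilinear heat equations by another nonlinear Monte Carlo method. We shall see that no algorithm has polynomial cost throughout the extensive regime, even if the second derivatives of the data are bounded uniformly in $d$. The question is therefore what makes such a problem tractable.

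Our starting point is the differential deep learning scheme of Kapllani and Teng \cite{KT}; see also \cite{HS,NAO,KT2}. They supplement \eqref{bsde} by the BSDE for its Malliavin derivative, which gives an equation for $Z$ that involves $\Gamma$. Their convergence proof assumes additive noise and uses a bound on the Hessian of $u$. In the differentiated equation, the large vector $\nabla_zf$ appears only as a coefficient of $\Gamma$, so it acts as a drift. If this drift is moved into the forward process, its size no longer affects stability. What remains is its Lipschitz constant in $x$, which is controlled by the Hessian of $u$. The price is that the forward process now depends on the unknown solution.

We solve this coupled system on short time windows, backward from $T$. On each window, both the forward path and the backward expectation are multilevel estimators, and the window to the right supplies the terminal values. The main point is that each additional window multiplies the cost by a constant and leaves the exponent of $1/\varepsilon$ unchanged. Suppose that the Hamiltonian has $\Lambda$-Lipschitz first derivatives and that $u$ is a classical solution with bounded gradient and $\|\nabla^2u\|_\op\le K$, where $K\ge1$. The precise conditions are in Section~\ref{sec22}. With $m=\lceil\Lambda KT\rceil$, our results are the following.
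\begin{itemize}
\item[(i)] The values $u(0,x_0)$ and $\nabla u(0,x_0)$ can be computed to relative accuracy $\varepsilon$ with at most $e^{c_\delta m}(K/\varepsilon)^{2+\delta}$ evaluations. This number does not depend on $d$, on $L$ or on the ellipticity of the noise. If the noise is nondegenerate, $\nabla^2u(0,x_0)$ can be computed at cost $e^{cm}$ times a polynomial (Theorem~\ref{thm:main}).
\item[(ii)] The exponential in $m$ is necessary for every randomized algorithm as long as $m$ is at most of order $d$. This holds for the driver $\frac12|z|^2$ (Theorem~\ref{thm:lower}).
\item[(iii)] Steering the simulation is necessary. For the same driver and $m=1$, an algorithm that evaluates $g$ at points chosen independently of $g$ needs $e^{cd}$ points to reach a fixed small relative accuracy (Theorem~\ref{thm:nonadaptive}). This applies to the schemes of \cite{EHJ,HPW,NAO,KT,KT2} for any network and optimizer, and to those of \cite{HJK,NNW}.
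\item[(iv)] For smooth particle systems with possibly nonconvex drivers and any horizon, $K$ is independent of $d$ when the interaction is below a threshold that does not depend on $d$. For strong interaction the cost can be exponential in $d$ (Corollary~\ref{cor:particles}).
\end{itemize}

Several ingredients come from earlier work. For control problems, the coupled system is that of the stochastic maximum principle \cite{Bismut}. A solution-dependent drift has been used for variance reduction in BSDEs in \cite{GT}. Solving coupled equations window by window under a Lipschitz bound on the decoupling field goes back to \cite{Delarue}. A recursive numerical version is due to Chassagneux, Crisan and Delarue \cite{CCD}, without a polynomial cost bound in the dimension. We use multilevel sampling \cite{Heinrich,Giles} recursively as in \cite{EHJK}, and we reuse one Brownian path across levels as in \cite{HKN}. For the purely quadratic driver, the Cole--Hopf transform links the problem to sampling, where (i) and (ii) have analogues. A Hessian bound along the Ornstein--Uhlenbeck flow gives a quasi-polynomial recursive sampler \cite{Huang} and in fact a polynomial one \cite{HLSZ}, while hidden bumps give exponential lower bounds under smoothness of the potential alone \cite{HZ}. Our lower bounds also hide a bump. Our upper bound needs no linearizing transform, and we know of no earlier polynomial bound for general nonconvex drivers in the extensive regime.

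Section~\ref{sec2} contains the assumptions, and Section~\ref{sec3} the multilevel estimator. The scheme is defined in Section~\ref{sec4} and analyzed in Section~\ref{sec5}. The lower bounds are proved in Section~\ref{sec6}. Section~\ref{sec7} verifies the Hessian bound for two classes of data, and Section~\ref{sec8} lists the limitations.

\section{Preliminaries}
\label{sec2}
\subsection{Notation and cost model}
\label{sec21}
Vectors are columns. We write
\begin{itemize}
\item $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm;
\item $\|\xi\|_2=(\E|\xi|^2)^{1/2}$ for a random vector or matrix $\xi$;
\item $M_t=\int_0^tb(s)\,dW_s$ for the noise.
\end{itemize}
An \emph{operation} is one of the following: an evaluation of $g$, or of the Hamiltonian $H$ below, together with its first derivatives; a projection onto the set $\cC$ below; drawing a uniform random number or a Gaussian increment of $M$; a linear combination of two vectors. If $b$ is constant and $\cC$ is a cube or a ball, each operation other than an evaluation takes $O(d^2)$ arithmetic steps and scalar random draws.

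\subsection{The BSDE and the standing assumptions}
\label{sec22}
Define the Hamiltonian $H(t,x,y,p):=a(t,x)\cdot p+f(t,x,y,b(t)^\top p)$ and consider the PDE
\begin{equation}
\partial_tu+\tfrac12\Tr\bigl[bb^\top\nabla^2u\bigr]+H(t,x,u,\nabla u)=0,\qquad u(T,\cdot)=g.
\label{pde}
\end{equation}
Let $u$ be a classical solution with bounded gradient. By It\^o's formula, $Y_t=u(t,X_t)$ and $Z_t=b(t)^\top\nabla u(t,X_t)$ solve \eqref{bsde}. We set $\Gamma_t=b(t)^\top\nabla^2u(t,X_t)$. It is thus enough to compute $u$, $\nabla u$ and $\nabla^2u$.

Fix constants $\Lambda>0$ and $0<S\le R$.

\begin{assump}{AX}\label{AX}
The functions $a$ and $b$ are continuous and $a$ is Lipschitz in $x$. Moreover, $|x_0|\le R$ and $\int_0^T|b(t)|^2dt\le R^2$.
\end{assump}

\begin{assump}{AY}\label{AY}
The function $H$ and its first derivatives in $(x,y,p)$ are continuous. There is a closed convex set $\cC$ with $0\in\cC\subset\{|p|\le S\}$ such that, on $[0,T]\times\R^d\times\R\times\cC$,
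\[
|\nabla_xH|\le\Lambda S,\quad|\partial_yH|\le\Lambda,\quad|\nabla_pH(t,0,0,0)|\le\Lambda R,\quad|H(t,0,0,0)|\le\Lambda SR,
\]
and each $\Phi\in\{\nabla_xH,\;S\,\partial_yH,\;\nabla_pH\}$ satisfies
\[
|\Phi(t,x,y,p)-\Phi(t,x',y',p')|\le\Lambda\bigl(|x-x'|+S^{-1}|y-y'|+|p-p'|\bigr).
\]
\end{assump}

\begin{assump}{A$\Gamma$}\label{AG}
The PDE \eqref{pde} has a solution $u\in C^{1,2}([0,T]\times\R^d)$ with $\nabla u\in\cC$ and $|u(t,0)|\le SR$. There are a partition $0=T_0<\dots<T_m=T$ and numbers $1\le K_k\le K$ with
\begin{equation}
\Lambda K_k(T_k-T_{k-1})\le1,\qquad k=1,\dots,m,
\label{partition}
\end{equation}
such that $\|\nabla^2u\|_\op\le K_k$ on $[T_{k-1},T_k]\times\R^d$.
\end{assump}

The constants, the set $\cC$ and the partition are given to the algorithm. In the extensive regime, $S$ and $R$ are of order $\sqrt d$, the set $\cC$ is a cube, and $\Lambda$ is of order one. Thus $R$ is the natural scale of $\nabla u$ and $SR$ that of $u$. The matrix $b$ may be singular. If only a uniform Hessian bound $K\ge1$ is known, one takes $m=\lceil\Lambda KT\rceil$ equal intervals.

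\subsection{The equations for the gradient and the Hessian}
\label{sec23}
The following facts are used only in Sections~\ref{sec6} and~\ref{sec7}. Let $b=I$ and let $H=H(x,p)$ be smooth. Suppose that $u$ is smooth, that its spatial derivatives of positive order are bounded, and that the first and second derivatives of $H$ are bounded along $(x,\nabla u)$. Put
\[
\cL:=\partial_t+\tfrac12\Delta+\nabla_pH(x,\nabla u)\cdot\nabla,\qquad
\cR(\mathcal H,A):=[\,I\;\;A\,]\,\mathcal H\,[\,I\;\;A\,]^\top
\]
for symmetric $\mathcal H\in\R^{2d\times2d}$ and $A\in\R^{d\times d}$. Differentiating \eqref{pde} gives
\begin{equation}
\cL\nabla u=-\nabla_xH(x,\nabla u),\qquad\cL\nabla^2u=-\cR\bigl(\nabla^2H(x,\nabla u),\nabla^2u\bigr).
\label{riccati}
\end{equation}
If $\varphi$ is smooth and $\varphi$ and $\cL\varphi$ are bounded, It\^o's formula gives the maximum principle
\begin{equation}
\sup_x|\varphi(t,x)|\le\sup_x|\varphi(T,x)|+\int_t^T\sup_x|\cL\varphi(s,x)|\,ds.
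\label{maxpr}
\end{equation}
Applied to quadratic forms, it also holds in operator norm for symmetric matrix-valued $\varphi$.

\section{Multilevel estimators}
\label{sec3}
Fix $\delta\in(0,1]$. Choose $\rho$ such that $1/\rho$ is an integer and $\rho^\delta\le1/20$, and set
\[
\beta:=2+\delta,\qquad Q:=2\rho^{-2},\qquad\lambda:=\rho^{-\beta}\ge10\,Q.
\]
Let $\mathcal G$ be a $\sigma$-field, and consider a random \emph{input} independent of $\mathcal G$. Let $\psi$ be a random vector determined by the input and by $\mathcal G$. Let $\psi_0=0,\psi_1,\psi_2,\dots$ be procedures that approximate $\psi$ from the same information and from further internal randomness. For $n\ge1$ define
\[
\ML_n[\psi_l]:=\sum_{l=1}^n\frac1{Q^{n-l+1}}\sum_{i=1}^{Q^{n-l+1}}\bigl(\psi_l-\psi_{l-1}\bigr)^{(l,i)}.
\]
Each difference uses a new input, shared by its two terms, and new internal randomness. The differences are therefore independent given $\mathcal G$. For $n\le0$ we set $\ML_n[\psi_l]:=0$.

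\begin{lemma}\label{lem:ml}
Let $n\in\mathbb Z$.
\begin{itemize}
\item[(i)] If $\|\psi_l-\psi\|_2\le\alpha\rho^l$ for $0\le l\le\max(n,0)$, then $\|\ML_n[\psi_l]-\E[\psi\,|\,\mathcal G]\|_2\le3\alpha\rho^n$.
\item[(ii)] If $\psi_l$ costs at most $D\lambda^l$ for $1\le l\le n$, then the calls made by $\ML_n[\psi_l]$ cost at most $2QD\lambda^n$.
\end{itemize}
\end{lemma}
\begin{proof}
For $n\le0$, the error is at most $\|\psi\|_2\le\alpha$ and no call is made. For $n\ge1$, the conditional mean of the estimator is $\E[\psi_n\,|\,\mathcal G]$, and $\|\psi_l-\psi_{l-1}\|_2\le2\alpha\rho^{l-1}$. By conditional independence, the mean squared error is at most
\[
\alpha^2\rho^{2n}+\sum_{l=1}^n\frac{4\alpha^2\rho^{2l-2}}{Q^{n-l+1}}
=\alpha^2\rho^{2n}\Bigl(1+4\sum_{l=1}^n2^{-(n-l+1)}\Bigr)\le5\alpha^2\rho^{2n}.
\]
The cost is at most $\sum_{l=1}^nQ^{n-l+1}D(\lambda^l+\lambda^{l-1})\le QD\lambda^n(1+\lambda^{-1})\sum_{j\ge0}10^{-j}\le2QD\lambda^n$.
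\end{proof}

\section{A backward differential multilevel scheme for BSDEs}
\label{sec4}
We first rewrite the BSDE and its derivative as a coupled system of the form
\begin{align}
\cX_s&=x+\int_t^sB\bigl(r,\cX_r,U(r,\cX_r)\bigr)\,dr+M_s-M_t,\label{fwd}\\
U(t,x)&=\E\Bigl[U(s,\cX_s)+\int_t^sF\bigl(r,\cX_r,U(r,\cX_r)\bigr)\,dr\Bigr],\label{bwd}
\end{align}
for $0\le t\le s\le T$ and $x\in\R^d$. The scheme applies to every such system with the following properties.

\begin{assump}{AU}\label{AU}
The functions $B:[0,T]\times\R^d\times\R^{d'}\to\R^d$ and $F:[0,T]\times\R^d\times\R^{d'}\to\R^{d'}$ are continuous, and each $\Phi\in\{B,F\}$ satisfies
\[
|\Phi(t,0,0)|\le\Lambda R,\qquad|\Phi(t,x,w)-\Phi(t,x',w')|\le\Lambda(|x-x'|+|w-w'|).
\]
The function $U:[0,T]\times\R^d\to\R^{d'}$ is continuous and satisfies \eqref{fwd}--\eqref{bwd}. Moreover, $|U(t,0)|\le R$ and $\|M_T\|_2\le R$. For a partition and numbers $1\le K_k\le K$ satisfying \eqref{partition}, the map $U(t,\cdot)$ is $K_k$-Lipschitz when $t\in[T_{k-1},T_k]$. Each of $B$, $F$ and $U(T,\cdot)$ can be evaluated with $O(1)$ operations.
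\end{assump}

For the BSDE we take $d'=1+d$ and $U:=(u/S,\nabla u)$. Given $w=(w_0,w_1)\in\R\times\R^d$, let $y=Sw_0$ and let $p$ be the projection of $w_1$ onto $\cC$. With $H$ and its derivatives evaluated at $(t,x,y,p)$, define
\begin{equation}
B(t,x,w):=\nabla_pH,\qquad F(t,x,w):=\Bigl(\frac{H-p\cdot\nabla_pH}{S},\;\nabla_xH+\partial_yH\,p\Bigr).
\label{BF}
\end{equation}
The second component of \eqref{bwd} then corresponds to the Malliavin BSDE of \cite{NAO,KT}, with the term that contains $\Gamma$ moved into the drift of $\cX$.

\begin{lemma}\label{lem:char}
Under Assumptions~\ref{AX}, \ref{AY} and~\ref{AG}, the functions $U=(u/S,\nabla u)$ and \eqref{BF} satisfy Assumption~\ref{AU} with $(\Lambda,R,K,m)$ replaced by $(8\Lambda,2R,2K,16m)$.
\end{lemma}
\begin{proof}
Write $\Theta=|x-x'|+S^{-1}|y-y'|+|p-p'|$. The projection is $1$-Lipschitz, so $\Theta\le\sqrt2(|x-x'|+|w-w'|)$. By Assumption~\ref{AY}, $B$ changes by at most $\Lambda\Theta$ and the second component of $F$ by at most $3\Lambda\Theta$.

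Let $\ell=H-p\cdot\nabla_pH$. A change of $(x,y)$ alters $\ell$ by at most $2\Lambda S(|x-x'|+S^{-1}|y-y'|)$. For fixed $(t,x,y)$,
\[
\ell(p')-\ell(p)=\bigl[H(p')-H(p)-(p'-p)\cdot\nabla_pH(p)\bigr]-p'\cdot\bigl(\nabla_pH(p')-\nabla_pH(p)\bigr).
\]
This has modulus at most $\frac12\Lambda|p-p'|^2+\Lambda S|p-p'|\le2\Lambda S|p-p'|$. Hence $F$ changes by at most $5\Lambda\Theta$, and $5\sqrt2\le8$. We also have $|B(t,0,0)|\le\Lambda R$, $|F(t,0,0)|\le2\Lambda R$ and $|U(t,0)|\le2R$, and $U(t,\cdot)$ is Lipschitz with constant $1+K_k\le2K_k$. Splitting each interval into $16$ equal parts restores \eqref{partition}.

It remains to prove \eqref{bwd}. The drift $\bar B(t,x):=\nabla_pH(t,x,u,\nabla u)$ is Lipschitz in $x$ and has linear growth, so \eqref{fwd} has a unique square integrable solution. By It\^o's formula and \eqref{pde}, the process $u(r,\cX_r)$ has drift $-(H-\nabla u\cdot\bar B)$. This gives the first component of \eqref{bwd}. For the second, put
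\begin{equation}
\Psi:=\nabla_x\bigl[H(t,x,u,\nabla u)\bigr]=\nabla_xH+\partial_yH\,\nabla u+\nabla^2u\,\bar B.
\label{Psi}
\end{equation}
This function is continuous and has linear growth. Let $(\phi_j)$ be a sequence of compactly supported mollifiers in $x$, and let $p_j=\nabla u*\phi_j$. Then $p_j\in C^{1,2}$, and componentwise $\partial_tp_j+\frac12\Tr[bb^\top\nabla^2p_j]+\Psi*\phi_j=0$. Since $\nabla p_j$ is bounded, It\^o's formula yields
\[
p_j(t,x)=\E\Bigl[p_j(s,\cX_s)+\int_t^s\bigl(\Psi*\phi_j-\nabla p_j\,\bar B\bigr)(r,\cX_r)\,dr\Bigr].
\]
The integrand converges pointwise to $\nabla_xH+\partial_yH\,\nabla u$ and has linear growth uniformly in $j$. Dominated convergence completes the proof.
\end{proof}

We now define the scheme under Assumption~\ref{AU}. Put $V(x):=R+|x|$. We say that a function $G$ on $\R^d$ \emph{has an estimator with constant $A$} if, for every $\varepsilon>0$, there is a jointly measurable randomized procedure $\hat G_\varepsilon$ with cost at most $A\varepsilon^{-\beta}$ and
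\begin{equation}
\|\hat G_\varepsilon(x)-G(x)\|_2\le\varepsilon V(x),\qquad x\in\R^d.
\label{oracle}
\end{equation}
Returning $0$ has no cost.

Divide each interval of the partition into $200\rho^{-2}$ equal \emph{windows}. Let $[t_0,t_1]$ be a window and let $\bar K$ be the corresponding $K_k$, so that
\begin{equation}
\Lambda\bar K(t_1-t_0)\le\rho^2/200.
\label{window}
\end{equation}
Suppose that an estimator $\hat G$ of $G=U(t_1,\cdot)$ has been constructed. For a starting point $(t,x)\in[t_0,t_1]\times\R^d$ and a path of $M$, define the following procedures for $n\ge1$.
\begin{itemize}
\item \emph{Forward path.} For $s\in[t,t_1]$,
\begin{equation}
\hat\cX_n(s):=x+M_s-M_t+(s-t)\,\ML_{n-2}\bigl[\hat B_l(r)\bigr].
\label{Xhat}
\end{equation}
The input $r$ is uniform on $[t,s]$. All terms share the starting point and the path of $M$.
\item \emph{Solution.} Set $\hat U_n(t,x):=\ML_n[\psi_l]$, where $\psi_0=0$ and
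\begin{equation}
\psi_l:=\hat G_{\bar K\rho^l/2}\bigl(\hat\cX_l(t_1)\bigr)+(t_1-t)\,\hat F_{l-2}(r),\qquad l\ge1.
\label{psi}
\end{equation}
The input consists of a new path of $M$ and an independent time $r$, uniform on $[t,t_1]$.
\item \emph{Coefficients.} For $\Phi\in\{B,F\}$ and $r\in[t,t_1]$, compute one sample $\xi=\hat\cX_n(r)$. Then compute $w=\hat U_n(r,\xi)$ with entirely new randomness, and return $\hat\Phi_n(r):=\Phi(r,\xi,w)$. For $l\le0$ set $\hat\Phi_l(r):=0$.
\end{itemize}
The recursion terminates because $\hat\cX_n$ and $\hat U_n$ call $\hat\Phi_l$ only for $l\le n-2$. To estimate $U(t,x)$ with accuracy $\varepsilon$, we return $0$ if $\varepsilon\ge\bar K$. Otherwise we return $\hat U_n(t,x)$, where $n$ is the least integer with $9\bar K\rho^n\le\varepsilon$. The case $t=t_0$ supplies $\hat G$ for the next window to the left. At time $T$ we use $\hat G_\varepsilon=U(T,\cdot)$ if $\varepsilon<K$, and $\hat G_\varepsilon=0$ otherwise.

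The \emph{cost} is the number of calls of $\hat\cX_n$ and $\hat\Phi_n$ with $n\ge1$, over all windows, plus the number of evaluations of $U(T,\cdot)$. The number of operations is at most an absolute constant times the cost. The times at which a path of $M$ is needed do not depend on that path. They can be drawn and sorted first, after which the path is generated exactly from independent increments. Sorting adds only a logarithmic number of scalar comparisons per call.

\section{Convergence and complexity analysis}
\label{sec5}
The following lemma shows that a window preserves the exponent $\beta$.

\begin{lemma}\label{lem:window}
Let Assumption~\ref{AU} hold and let $[t_0,t_1]$ be a window. If $U(t_1,\cdot)$ has an estimator with constant $A$, then for every $t\in[t_0,t_1]$ the scheme is an estimator of $U(t,\cdot)$ with constant $C_\delta(A+\bar K^\beta)$, where $C_\delta=4Q(18/\rho)^\beta$.
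\end{lemma}
\begin{proof}
We abbreviate $V=V(x)$ and write $\Phi(r)=\Phi(r,\cX_r,U(r,\cX_r))$ for $\Phi\in\{B,F\}$. The exact path $\cX$ starts from $(t,x)$ and is driven by the same $M$ as its approximations.

{\it Step 1.} On the window, $|U(r,\xi)|\le\bar KV(\xi)$, and hence $|\Phi(r,\xi,U(r,\xi))|\le2\Lambda\bar KV(\xi)$. Since $\|M_s-M_t\|_2\le R\le V$, equation \eqref{fwd} gives
\[
\|V(\cX_s)\|_2\le2V+2\Lambda\bar K\int_t^s\|V(\cX_r)\|_2\,dr.
\]
By Gr\"onwall's lemma and \eqref{window},
\begin{equation}
\|V(\cX_s)\|_2\le\tfrac52V,\qquad\|\Phi(s)\|_2\le5\Lambda\bar KV.
\label{moments}
\end{equation}

{\it Step 2.} We prove by induction on $n\ge1$, for all starting points and all $s\in[t,t_1]$ simultaneously, that
\begin{align}
\|\hat\cX_n(s)-\cX_s\|_2&\le\tfrac12\rho^nV,\label{errX}\\
\|\hat U_n(t,x)-U(t,x)\|_2&\le9\bar K\rho^nV,\label{errU}\\
\|\hat\Phi_n(s)-\Phi(s)\|_2&\le28\Lambda\bar K\rho^nV.\label{errPhi}
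\end{align}
By \eqref{moments}, the bound \eqref{errPhi} holds for all $n\le0$. Fix $n\ge1$ and assume the bounds at all lower levels.

Apply Lemma~\ref{lem:ml}(i) to \eqref{Xhat}, with $\mathcal G=\sigma(M)$, $\psi=B(r)$ and $\alpha=28\Lambda\bar KV$. Since $(s-t)\E[B(r)\,|\,\mathcal G]=\int_t^sB(r')\,dr'$, we obtain from \eqref{window}
\[
\|\hat\cX_n(s)-\cX_s\|_2\le84\,(s-t)\Lambda\bar K\rho^{n-2}V\le\tfrac{84}{200}\rho^nV.
\]
This proves \eqref{errX}. Together with \eqref{moments}, it gives $\|V(\hat\cX_l(s))\|_2\le3V$ for $1\le l\le n$.

Next let $\psi=U(t_1,\cX_{t_1})+(t_1-t)F(r)$. By \eqref{bwd}, $\E\psi=U(t,x)$, and by \eqref{moments} and \eqref{window}, $\|\psi\|_2\le3\bar KV$. For $1\le l\le n$, the randomness of $\hat G$ in \eqref{psi} is independent of its argument, so \eqref{oracle} can be applied conditionally on that argument. Using also the Lipschitz bound on $U(t_1,\cdot)$ and \eqref{errPhi} at level $l-2$, we get
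\[
\|\psi_l-\psi\|_2\le\tfrac12\bar K\rho^l\cdot3V+\bar K\cdot\tfrac12\rho^lV+28(t_1-t)\Lambda\bar K\rho^{l-2}V\le3\bar K\rho^lV.
\]
Lemma~\ref{lem:ml}(i), with trivial $\mathcal G$ and $\alpha=3\bar KV$, proves \eqref{errU}.

Finally, apply \eqref{errU} conditionally on $\xi=\hat\cX_n(s)$. This gives
\[
\|\hat\Phi_n(s)-\Phi(s)\|_2\le\Lambda(1+\bar K)\|\xi-\cX_s\|_2+9\Lambda\bar K\rho^n\|V(\xi)\|_2\le(1+27)\Lambda\bar K\rho^nV,
\]
which is \eqref{errPhi}.

{\it Step 3.} Put $A'=A(2/\bar K)^\beta$ and $D=4Q(A'+1)$. We show by induction that $\hat\Phi_n$ and $\hat U_n$ cost at most $D\lambda^n$. The procedures $\hat\Phi_l$ with $l\le0$ cost nothing. By Lemma~\ref{lem:ml}(ii), for $1\le l\le n$ the cost of $\hat\cX_l$ is at most $1+2QD\lambda^{l-2}$. The call of $\hat G$ in \eqref{psi} costs at most $A'\lambda^l$. Thus $\psi_l$ costs at most $(A'+1+3QD\lambda^{-2})\lambda^l$. A second application of Lemma~\ref{lem:ml}(ii), with $Q/\lambda\le1/10$, bounds the cost of $\hat U_n$ by
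\[
2Q\bigl(A'+1+3QD\lambda^{-2}\bigr)\lambda^n\le(0.5+0.06)D\lambda^n.
\]
The procedure $\hat\Phi_n$ costs at most $2+2QD\lambda^{n-2}\le(0.25+0.01)D\lambda^n$ more, because $Q\ge2$ and $D\ge8$. This closes the induction.

{\it Step 4.} If $\varepsilon\ge\bar K$, the output $0$ has error at most $\bar KV\le\varepsilon V$. Otherwise \eqref{errU} gives the required accuracy, and $\rho^{-n}\le9\bar K/(\rho\varepsilon)$ by minimality of $n$. The cost is then at most
\[
D\Bigl(\frac{9\bar K}{\rho\varepsilon}\Bigr)^\beta=4Q\bigl(2^\beta A+\bar K^\beta\bigr)\Bigl(\frac9\rho\Bigr)^\beta\varepsilon^{-\beta}\le C_\delta\bigl(A+\bar K^\beta\bigr)\varepsilon^{-\beta}.\qedhere
\]
\end{proof}

\begin{theorem}[Coupled systems]\label{thm:coupled}
For each $\delta\in(0,1]$ there is a constant $c_\delta$, depending only on $\delta$, with the following property. Under Assumption~\ref{AU}, for all $(t,x)$ and $\varepsilon\in(0,1]$, the scheme returns $\hat U$ with
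\[
\|\hat U-U(t,x)\|_2\le\varepsilon(R+|x|)
\]
after at most $e^{c_\delta m}(K/\varepsilon)^{2+\delta}$ operations.
\end{theorem}
\begin{proof}
Since $|U(T,x)|\le KV(x)$, the procedure used at time $T$ is an estimator with constant $K^\beta$. By Lemma~\ref{lem:window}, each window turns a constant $A\ge K^\beta$ into at most $2C_\delta A$. There are $200\rho^{-2}m$ windows, so the final constant is at most $(2C_\delta)^{200m/\rho^2}K^\beta$.
\end{proof}

\begin{theorem}[Cost of computing $(Y,Z,\Gamma)$]\label{thm:main}
Let Assumptions~\ref{AX}, \ref{AY} and~\ref{AG} hold, and let $\delta,\varepsilon\in(0,1]$.
\begin{itemize}
\item[(i)] The scheme returns $\hat Y$ and $\hat P$ with
\[
\|\hat Y-u(0,x_0)\|_2\le\varepsilon SR,\qquad\|\hat P-\nabla u(0,x_0)\|_2\le\varepsilon R
\]
after at most $e^{c_\delta m}(K/\varepsilon)^{2+\delta}$ operations, where $c_\delta$ depends only on $\delta$.
\item[(ii)] Suppose also that $b(t)b(t)^\top\ge\sigma^2I$ for some $\sigma>0$ and that the covariance of $M$ is known. Then one can compute a matrix $\hat\Gamma$ with $\|\hat\Gamma-\nabla^2u(0,x_0)\|_2\le\varepsilon$ using at most
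\[
e^{cm}\bigl(d+\Lambda+K+R+\sigma^{-1}+T^{-1}+\varepsilon^{-1}\bigr)^c
\]
operations, where $c$ is an absolute constant.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Combine Lemma~\ref{lem:char} with Theorem~\ref{thm:coupled} at accuracy $\varepsilon/3$. The error in $(u/S,\nabla u)$ is at most $(\varepsilon/3)(2R+|x_0|)\le\varepsilon R$. The numerical factors are absorbed into $c_\delta$.

(ii) Let $\Sigma_s\ge\sigma^2sI$ be the covariance of $M_s$, and put $\zeta_s=\Sigma_s^{-1}M_s$. The coordinates of $\Sigma_s^{-1/2}M_s$ are orthonormal. Hence Bessel's inequality gives, for every square integrable random vector $\xi$,
\begin{equation}
\bigl|\E[\xi\,\zeta_s^\top]\bigr|\le\frac{\|\xi\|_2}{\sigma\sqrt s}.
\label{bessel}
\end{equation}
Apply It\^o's formula to $u(s,x+M_s)$, take expectations and differentiate in $x$. For $0<\tau\le T$ and $\Psi$ as in \eqref{Psi}, this yields
\[
\nabla u(0,x)=\E\nabla u(\tau,x+M_\tau)+\int_0^\tau\E\Psi(s,x+M_s)\,ds.
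\]
The assumptions give $|u(s,x)|\le S(R+|x|)$ and $|\bar B(s,x)|\le\Lambda(3R+2|x|)$. Therefore $|\Psi(s,x)|\le5\Lambda K(R+|x|)$ and $\|\Psi(s,x_0+M_s)\|_2\le15\Lambda KR$. We differentiate once more, now on the Gaussian density, and use \eqref{bessel}:
\[
\Bigl|\nabla^2u(0,x_0)-\E\bigl[\nabla u(\tau,x_0+M_\tau)\zeta_\tau^\top\bigr]\Bigr|\le\frac{30\Lambda KR\sqrt\tau}{\sigma}.
\]

Draw $M_\tau$, run the scheme at $(\tau,x_0+M_\tau)$ with accuracy $\varepsilon'$ and $\delta=1$, and project the gradient component onto $\cC$. The result $\tilde P$ satisfies $|\tilde P|\le R$ and $\|\tilde P-\nabla u(\tau,x_0+M_\tau)\|_2\le4\varepsilon'R$. Let $\hat\Gamma$ be the mean of $N$ independent copies of $\tilde P\zeta_\tau^\top$. We bound its bias by \eqref{bessel} and its variance by means of $\|\zeta_\tau\|_2^2\le d/(\sigma^2\tau)$. This gives
\[
\|\hat\Gamma-\nabla^2u(0,x_0)\|_2\le\frac{30\Lambda KR\sqrt\tau}{\sigma}+\frac{4\varepsilon'R}{\sigma\sqrt\tau}+\frac{R\sqrt d}{\sigma\sqrt{\tau N}}.
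\]
Each term is at most $\varepsilon/3$ for
\[
\tau=\min\Bigl\{T,\Bigl(\frac{\sigma\varepsilon}{90\Lambda KR}\Bigr)^2\Bigr\},\qquad
\varepsilon'=\min\Bigl\{1,\frac{\sigma\varepsilon\sqrt\tau}{12R}\Bigr\},\qquad
N=\Bigl\lceil\frac{9dR^2}{\sigma^2\tau\varepsilon^2}\Bigr\rceil.
\]
Theorem~\ref{thm:coupled} now gives the cost bound.
\end{proof}

Absolute accuracy in (i) is obtained by dividing $\varepsilon$ by $\max(1,R,SR)$. The cost is thus polynomial in $d$ and $1/\varepsilon$ whenever $K$ and $R$ are polynomial in $d$ and $m=O(\log d)$.

\begin{remark}
A gamma that is large only near maturity does little harm. Suppose that $\|\nabla^2u(t,\cdot)\|_\op\le\min\{K,1+\gamma/(T-t)\}$. Cut $[0,T]$ at the times $T-2^{-j}T$ until the last piece has length at most $1/(\Lambda K)$, and subdivide each piece according to \eqref{partition}. This gives $m\le1+\Lambda T+(1+\Lambda\gamma)\lceil\log_2^+(\Lambda KT)\rceil$. For fixed $\Lambda$, $T$ and $\gamma$, the cost is then polynomial in $K$.
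\end{remark}

\section{Lower bounds}
\label{sec6}
In this section $a=0$, $b=I$, $T=1$, $x_0=0$ and $f=\frac12|z|^2$. Up to sign and scaling, this is the Hamilton--Jacobi--Bellman test equation of \cite{EHJ,KT}. Only $g$ is unknown. An algorithm may use any randomness and any amount of computation, and an evaluation returns $g$ and \emph{all} its derivatives at one point.

If $g$ is smooth with bounded derivatives of positive order, the Cole--Hopf formula gives $u(t,x)=\log\E\,e^{g(x+W_{1-t})}$. Let $\mathbb Q$ be the law of $x+W_{1-t}$ reweighted by $e^g$ and normalized. Then
\begin{equation}
\nabla u=\E^{\mathbb Q}[\nabla g],\qquad\nabla^2u=\E^{\mathbb Q}[\nabla^2g]+\Cov^{\mathbb Q}(\nabla g).
\label{colehopf}
\end{equation}
For $\theta\in\{-1,1\}^n$ and $x\in\R^n$ define the overlap
\[
o_\theta(x):=\frac1n\sum_{i=1}^n\theta_i\tanh x_i\in[-1,1].
\]
For a smooth function $\chi$, direct differentiation shows that
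\begin{equation}
\bigl|\partial_i\bigl(n\chi(o_\theta)\bigr)\bigr|\le\sup_{[-1,1]}|\chi'|,\qquad
\bigl\|\nabla^2\bigl(n\chi(o_\theta)\bigr)\bigr\|_\op\le\sup_{[-1,1]}\bigl(|\chi'|+|\chi''|\bigr).
\label{bump}
\end{equation}

\subsection{The exponential dependence on gamma is necessary}

\begin{theorem}\label{thm:lower}
There is an integer $C_0\ge3$ such that, for all $1\le n\le d$, there is a finite family of smooth terminal functions with the following properties.
\begin{itemize}
\item[(i)] Each $g$ in the family satisfies $g(0)=0$, $|\partial_ig|\le C_0$ and $\|\nabla^2g\|_\op\le C_0$. Assumptions~\ref{AX}, \ref{AY} and~\ref{AG} hold with $\Lambda=1$, $\cC=[-C_0,C_0]^d$, $S=R=C_0\sqrt d$ and $K=m=2C_0^2n$.
\item[(ii)] Every randomized algorithm that uses at most $\frac12e^{n/8}$ evaluations has $\|\hat Z-Z_0\|_2\ge\sqrt d/8$ for some $g$ in the family.
\end{itemize}
\end{theorem}
\begin{proof}
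{\it Step 1.} Let $\mathcal J\subset\{-1,1\}^n$ be a maximal set with pairwise Hamming distances at least $n/4$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all points. By maximality, $|\mathcal J|\ge e^{n/8}$. Distinct $\theta,\theta'\in\mathcal J$ satisfy $o_\theta+o_{\theta'}\le3/2$, so the sets $\{o_\theta>3/4\}$ are disjoint.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,3/4]$ and $\chi=6$ on $[4/5,\infty)$. Choose an integer $C_0\ge\max\{3,\sup(|\chi'|+|\chi''|)\}$ and put $g_\theta=n\chi(o_\theta)$. Form $\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates. The family consists of all sums over the blocks in which each summand is either $0$ or some $g_\theta$ with $\theta\in\mathcal J$.

The solution $u$ is the corresponding sum over the blocks, and $0\le u\le6d\le SR$. By \eqref{colehopf} and \eqref{bump}, $\nabla u\in\cC$. The matrix $\nabla^2u$ is block diagonal, and each block has norm at most $C_0+C_0^2n\le2C_0^2n$. This proves (i).

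{\it Step 2.} Let $z_\theta\in\R^n$ be the part of $Z_0$ belonging to a block that carries $g_\theta$. We show that $|z_\theta|\ge\sqrt n/2$. In this step $W_1$ denotes the $n$ coordinates of that block.

The event that $\theta_iW_1^i\ge2$ for all $i$ has probability at least $e^{-4n}$, and on it $o_\theta(W_1)\ge\tanh2>4/5$. Hence $\E\,e^{g_\theta(W_1)}\ge e^{2n}$ and $\mathbb Q(o_\theta\le3/4)\le e^{-2n}$. It follows that
\[
\E^{\mathbb Q}[o_\theta]\ge\tfrac34(1-e^{-2})-e^{-2}\ge\tfrac12.
\]
Gaussian integration by parts shows that $z_\theta$ is the mean of $\mathbb Q$. The function $s-\tanh s$ is odd and increasing, and $e^{g_\theta}$ is nondecreasing in each $\theta_ix_i$. By symmetry of the Gaussian law, $\E^{\mathbb Q}[\theta_i(x_i-\tanh x_i)]\ge0$. Therefore $\theta\cdot z_\theta\ge n\E^{\mathbb Q}[o_\theta]\ge n/2$, as claimed.

{\it Step 3.} Choose the summands independently: $0$ with probability $1/2$, and otherwise $g_\theta$ with $\theta$ uniform on $\mathcal J$. Fix one block, and condition on the other summands and on the randomness of the algorithm. Run the algorithm with the summand $0$ in this block, and let $\hat z$ be its output for the block.

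Its evaluation points meet at most $|\mathcal J|/2$ of the disjoint sets $\{o_\theta>3/4\}$. For every other $\theta$, all derivatives of $g_\theta$ vanish at these points. The run with $g_\theta$ is then identical and also returns $\hat z$. Since $|\hat z|^2+|\hat z-z_\theta|^2\ge|z_\theta|^2/2\ge n/8$, the mean squared error in the block is at least
\[
\frac1{2|\mathcal J|}\cdot\frac{|\mathcal J|}2\cdot\frac n8=\frac n{32}.
\]
As $n\lfloor d/n\rfloor\ge d/2$, the total mean squared error is at least $d/64$ on average over the family. It is therefore at least $d/64$ for some member.
\end{proof}

Consider all terminal functions for which the assumptions hold with the constants in (i), and require the error $\sqrt d/10$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the optimal worst-case number of evaluations lies between $\frac12e^{cm}$ and $e^{Cm}$. The constants $c,C>0$ are absolute, and this holds for every $d\ge n$.

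\subsection{Steering the simulation is necessary}
Call an algorithm \emph{non-adaptive} if the joint law of the points at which it evaluates $g$ does not depend on $g$. More precisely, these points are functions of its internal randomness and of $a$, $b$ and $f$ only. The schemes of \cite{EHJ,HPW,NAO,KT,KT2} evaluate $g$ and its derivatives only at simulated values of the given forward process. They are therefore non-adaptive, whatever the networks and however they are trained. The same is true of the multilevel Picard schemes of \cite{HJK,NNW}.

\begin{theorem}\label{thm:nonadaptive}
There are absolute constants $c,\eta_*>0$ and $d_0$ such that, for all $d\ge d_0$ and $0<\eta\le\eta_*$, there is a finite family of smooth terminal functions with the following properties.
\begin{itemize}
\item[(i)] Assumptions~\ref{AX}, \ref{AY} and~\ref{AG} hold with $\Lambda=K=m=1$, $\cC=[-2,2]^d$ and $S=R=2\sqrt d$.
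\item[(ii)] Every non-adaptive algorithm that uses at most $\frac12e^{cd}$ evaluations has $\|\hat Z-Z_0\|_2\ge c\eta\sqrt d$ for some $g$ in the family.
\end{itemize}
\end{theorem}
\begin{proof}
{\it Step 1.} Let $\xi$ be standard normal and let $\alpha=\min\{\E\tanh(1+\xi),\E\sech^2(1+\xi)\}\in(0,1)$. Fix a smooth nondecreasing $\chi$ such that $\chi=0$ on $(-\infty,\alpha/4]$, $|\chi'|+|\chi''|\le1$, and $\chi'\ge c_1>0$ on $[\alpha/2,1]$. Then $0\le\chi\le1$ on $[-1,1]$. Put $\eta_*=\alpha^2/16$. The family is
\[
g_{\theta,j}(x):=\theta\cdot x+j\,\eta\,d\,\chi(o_\theta(x)),\qquad\theta\in\{-1,1\}^d,\quad j\in\{0,1\}.
\]
By \eqref{colehopf} and \eqref{bump}, $\nabla u\in\cC$ and $\|\nabla^2g\|_\op\le\eta$. Also $0\le u(t,0)\le d/2+\eta d\le SR$. By \eqref{riccati} and \eqref{maxpr}, the bounded function $k(t)=\sup_x\|\nabla^2u(t,x)\|_\op$ satisfies $k(t)\le\eta+\int_t^1k(s)^2ds$. Hence $k\le\eta/(1-\eta)\le1$, which proves (i).

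{\it Step 2.} For $j=0$ we have $Z_0=\theta$. For $j=1$, the measure $\mathbb Q$ is the law $\mathcal N(\theta,I)$ reweighted by $e^{\eta d\chi(o_\theta)}\in[1,e^{\eta d}]$. By \eqref{colehopf},
\[
\theta\cdot(Z_0-\theta)=\eta\,\E^{\mathbb Q}\Bigl[\chi'(o_\theta)\sum_{i=1}^d\sech^2x_i\Bigr].
\]
Let $\mathcal A$ be the event that $o_\theta\ge\alpha/2$ and $\sum_i\sech^2x_i\ge\alpha d/2$. Under $\mathcal N(\theta,I)$, the variables $\theta_ix_i$ are independent copies of $1+\xi$. Hoeffding's inequality bounds the probability of $\mathcal A^c$ by $2e^{-\alpha^2d/8}$. Thus $\mathbb Q(\mathcal A^c)\le2e^{-\alpha^2d/16}\le1/2$ for $d\ge d_0$. The integrand above is nonnegative, so
\[
|Z_0-\theta|\ge\Delta_0:=\tfrac14c_1\alpha\,\eta\sqrt d.
\]

{\it Step 3.} Choose $\theta$ and $j$ uniformly. For each fixed $x\in\R^d$, Hoeffding's inequality gives $\mathbb P(o_\theta(x)>\alpha/4)\le e^{-\alpha^2d/32}$. The evaluation points are independent of $\theta$. If there are at most $\frac12e^{\alpha^2d/32}$ of them, then with probability at least $1/2$ they all lie in $\{o_\theta\le\alpha/4\}$. In that case the algorithm returns the same output for $j=0$ and $j=1$. Its mean squared error, averaged over the family, is therefore at least $\frac12\cdot\frac14\Delta_0^2$. This proves (ii).
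\end{proof}

On the same family, Theorem~\ref{thm:main} achieves a smaller error with $O(\eta^{-3})$ evaluations in every dimension.

\section{Examples}
\label{sec7}
We now derive the Hessian bound from conditions on the data. Throughout, $a=0$, $b=I$ and $x_0=0$. The functions $H=f(x,p)$ and $g$ are smooth, and their derivatives of positive order are bounded. It is classical that \eqref{pde} then has a unique smooth solution whose spatial derivatives of positive order are bounded, by constants that may depend on $d$; compare \cite{PP}. We write $P_t$ for the semigroup of $W$. It satisfies $|\nabla P_t\varphi|\le t^{-1/2}\sup|\varphi|$ by \eqref{bessel}.

\subsection{Drivers with a bounded Lipschitz constant}
Suppose that $|\nabla_pH|\le L$ and $\|\nabla^2H\|_\op\le\Lambda$. Duhamel's formula reads
\[
\nabla u(t)=P_{T-t}\nabla g+\int_t^TP_{s-t}\bigl[\nabla_xH+\nabla^2u\,\nabla_pH\bigr]\,ds.
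\]
Differentiate the first term in the bracket directly and the second through the semigroup. Then $k(t)=\sup_x\|\nabla^2u(t,x)\|_\op$ satisfies
\[
k(t)\le k(T)+\int_t^T\Bigl[\Lambda\bigl(1+k(s)\bigr)+\frac{L\,k(s)}{\sqrt{s-t}}\Bigr]ds.
\]
By the singular Gr\"onwall lemma \cite[Lemma~7.1.1]{Henry}, $k$ is bounded in terms of $\Lambda$, $L$, $T$ and $\sup\|\nabla^2g\|_\op$. For smooth data with these quantities bounded uniformly in $d$, the Hessian bound is thus automatic. The next example shows that it can also hold when $L$ is of order $\sqrt d$.

\subsection{Interacting particle systems}
Let $\mathcal P(\kappa,\eta)$ be the class of data of the form
\[
H(x,p)=\sum_{i=1}^dh_i(x_i,p_i)+\eta H^{\rm int}(x,p),\qquad g(x)=\sum_{i=1}^dg_i(x_i)+\eta g^{\rm int}(x),
\]
subject to the following bounds. The partial derivatives of $h_i$ and $g_i$ of orders one to three, and their values at the origin, are at most $\kappa$ in modulus. The interactions $H^{\rm int}$ and $g^{\rm int}$ have first partial derivatives bounded by $1$, Hessians of operator norm at most $1$, and values at the origin bounded by $d$. No convexity, symmetry or locality is assumed.

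\begin{lemma}\label{lem:particles}
For all $\kappa,T>0$ there are $\eta_0\in(0,1]$ and $C$, independent of $d$, such that $|\partial_iu|\le C$ and $\|\nabla^2u\|_\op\le C$ for all data in $\mathcal P(\kappa,\eta)$ with $0\le\eta\le\eta_0$.
\end{lemma}
\begin{proof}
The constants $C$ depend only on $\kappa$ and $T$, and $\eta\le1$.

{\it Step 1.} Let $v_i(t,x_i)$ solve the one-dimensional problem with data $(h_i,g_i)$, and let $k_j(t)$ be the supremum of the modulus of its $j$th spatial derivative. By \eqref{riccati} and \eqref{maxpr}, $k_1\le\kappa(1+T)$. Duhamel's formula gives
\[
k_2(t)\le\kappa+\kappa\int_t^T\frac{1+k_2(s)}{\sqrt{s-t}}\,ds,\qquad
k_3(t)\le\kappa+\kappa\int_t^T\frac{(1+k_2(s))^2+k_3(s)}{\sqrt{s-t}}\,ds.
\]
The singular Gr\"onwall lemma yields $|v_i'|+|v_i''|+|v_i'''|\le C$.

{\it Step 2.} Let $\cL$ be the operator of Section~\ref{sec23} for the full problem. Put
\[
e_i=\partial_iu-v_i',\qquad\omega_i=\partial_{p_i}H(x,\nabla u)-\partial_ph_i(x_i,v_i'),
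\]
so that $|\omega_i|\le\kappa|e_i|+\eta$. Subtracting the first equations in \eqref{riccati} for $u$ and for $v_i$ gives
\[
\cL e_i=-\bigl[\partial_{x_i}H(x,\nabla u)-\partial_xh_i(x_i,v_i')\bigr]-\omega_iv_i''.
\]
Thus $|\cL e_i|\le C(|e_i|+\eta)$, and $|e_i(T,\cdot)|\le\eta$. By \eqref{maxpr} and Gr\"onwall's lemma, $|e_i|+|\omega_i|\le C\eta$ for every $i$. In particular $|\partial_iu|\le C$.

{\it Step 3.} Let $A=\diag(v_i'')$ and $E=\nabla^2u-A$. Let $\mathcal H=\nabla^2H(x,\nabla u)$, and let $\mathcal H_0$ be the Hessian of $\sum_ih_i$ at $(x,(v_i')_i)$. The Hessian of $\sum_ih_i$ consists of $2\times2$ blocks, so Step~2 gives $\|\mathcal H-\mathcal H_0\|_\op\le C\eta$ and $\|\mathcal H\|_\op\le C$. By the second equation in \eqref{riccati},
\[
\cL E=-\bigl[\cR(\mathcal H,A+E)-\cR(\mathcal H,A)\bigr]-\cR(\mathcal H-\mathcal H_0,A)-\diag(\omega_iv_i''').
\]
By \eqref{maxpr}, the bounded function $e(t)=\sup_x\|E(t,x)\|_\op$ therefore satisfies
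\[
e(t)\le\eta+C\int_t^T\bigl(\eta+e(s)+e(s)^2\bigr)\,ds.
\]
Comparison with the corresponding ordinary differential equation shows that $e\le1$ on $[0,T]$ if $\eta\le\eta_0(\kappa,T)$. Hence $\|\nabla^2u\|_\op\le C$.
\end{proof}

\begin{corollary}\label{cor:particles}
The following statements hold for the class $\mathcal P(\kappa,\eta)$.
\begin{itemize}
\item[(i)] Let $\kappa,T>0$, $\eta\le\eta_0(\kappa,T)$ and $\delta,\varepsilon\in(0,1]$. Then $Y_0/d$ and $Z_0/\sqrt d$ can be computed with root mean square error $\varepsilon$ in $C(\kappa,T,\delta)\,\varepsilon^{-2-\delta}$ operations, for every $d$. The triple $(Y_0,Z_0,\Gamma_0)$ can be computed with absolute error $\varepsilon$ at a cost polynomial in $d$ and $1/\varepsilon$.
\item[(ii)] Let $T=1$, let $\kappa$ exceed a suitable absolute constant, and let $0<\eta\le\eta_*$ and $d\ge d_0$. A non-adaptive algorithm needs more than $\frac12e^{cd}$ evaluations to compute $Z_0/\sqrt d$ with error below $c\eta$ on the class.
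\item[(iii)] For the same $T$ and $\kappa$, and $\eta\ge C_0$, every randomized algorithm needs more than $\frac12e^{d/8}$ evaluations to compute $Z_0/\sqrt d$ with error below $1/8$ on the class.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The data satisfy $|g(x)|+|H(x,p)|\le C(d+\sum_i|x_i|+\sum_i|p_i|)$. Lemma~\ref{lem:particles} and Duhamel's formula then give $|u(t,0)|\le Cd$. Hence Assumptions~\ref{AX}, \ref{AY} and~\ref{AG} hold with $\Lambda=2\kappa+1$, a cube $\cC$, $S=R=C\sqrt d$ and $K,m\le C$. Apply Theorem~\ref{thm:main}.

(ii), (iii) Let $h$ be smooth with bounded derivatives of positive order and $h(s)=s^2/2$ for $|s|\le C_0$. In both families of Section~\ref{sec6} we have $|\partial_iu|\le C_0$. Replacing the driver by $\sum_ih(p_i)$ therefore leaves $u$ unchanged. By \eqref{bump}, the family of Theorem~\ref{thm:nonadaptive} lies in $\mathcal P(\kappa,\eta)$, with $g_i(x_i)=\theta_ix_i$. For $\eta\ge C_0$, so does the family of Theorem~\ref{thm:lower} with $n=d$, with $g_i=0$ and $g^{\rm int}=g/\eta$.
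\end{proof}

\section{Conclusions}
\label{sec8}
For BSDEs with additive noise and a Hamiltonian with Lipschitz first derivatives, a bound on the Hessian of the solution controls the cost. The number of evaluations needed for a given relative accuracy is at most exponential in $m=\lceil\Lambda KT\rceil$, up to a polynomial factor in $K$. It is independent of the dimension and of the Lipschitz constant of the driver in $z$. For $m$ up to order $d$, no algorithm avoids an exponential in $m$. Derivative labels alone do not give this tractability: on a fixed forward process, exponentially many samples in $d$ can be needed even when $m=1$. Our scheme avoids this by using the computed gradient to decide where to sample.

The result concerns complexity. The constant $c_\delta$ obtained here is very large, and we make no claim of practical efficiency. The algorithm needs a known Hessian bound that is global in $x$. State-dependent diffusion coefficients and drivers with kinks are not covered.

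\end{document}
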